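# The Perceptron Algorithm on the Hardest Dichotomy of Random Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known Boolean inputs on which the perceptron algorithm needs hyperexponentially many iterations are carefully designed. We show that the patterns can be random, provided the labels are chosen after the patterns are drawn. Take $m$ independent uniform patterns of $n-1$ bits, where $n^C\le m\le e^{o(n)}$ and $C$ is a large absolute constant. With high probability, their hardest separable dichotomy takes $((1+o(1))\,n/(4e))^n$ iterations from the zero vector, in every order of updates. The main step is to prove that $N^C$ uniform random vectors in $\{0,1\}^N$ contain, with high probability, a basis of the lattice $\mathbb Z^N$.

## 1 Introduction

The perceptron algorithm learns to divide a set of patterns into two classes by correcting one error at a time. Its worst case on Boolean patterns is hyperexponential in the dimension. We ask how much of this difficulty remains when the patterns are random.

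Put $N=n-1$. A *pattern* is a vector $p\in\{0,1\}^N$, and a *dichotomy* of a set of patterns gives each of them a label $\ell(p)=\pm1$. It is presented to the algorithm as a subset of $\mathbb R^n$, either

$$V=\{\ell(p)\,(p,1)\}\qquad\text{or}\qquad V=\{\ell(p)\,(2p-E,1)\},\tag{1}$$

where $E=(1,\dots,1)$. These are the *binary* and the *bipolar* encoding. All our results on the algorithm hold for both. The dichotomy is *separable* if some *separating vector* $x$ has $vx>0$ for all $v\in V$.

**DEFINITION 1.** *A $V$-chain is a sequence of vectors in which each step has the form $x\to x+v$, with $v\in V$ and $vx\le0$. All our chains start at $0$. We let $K(V)$ be the supremum of the norms reached by such chains. In the separable case, $i_{\min}$ and $i_{\max}$ are the least and the greatest number of steps in a chain that ends at a separating vector.*

The chains are the possible runs of the algorithm. In [Sundgot and Gulliksen], whose terminology we use, it is proved that $i_{\max}\le n^4((n-1)/4)^{n-1}$ for bipolar sets and $i_{\max}\le n^5(n-1)^{n-1}$ for binary sets. The same paper uses Hadamard matrices to build sets with $i_{\min}\ge(n/4)^{n/2}$, for $n\ge4$ a power of two. The threshold functions of [Håstad, 1994] raise this to $((1+o(1))\,n/4)^n$ when $N$ is a power of two, and those of [Alon and Vu, 1997] give $n^n2^{-O(n)}$ for all $n$. All these examples are highly structured.

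For random data the known results point the other way. A random square sign matrix usually has an inverse of polynomial norm [Rudelson and Vershynin, 2008]. Gaussian noise, added after the labels are fixed, usually rules out long runs on separable inputs [Blum and Dunagan, 2002]. The sharp tail estimate for the least singular value in [Sah, Sahasrabudhe and Sawhney, 2025] has an additive error $e^{-\Omega(n)}$, so it gives no lower bound at the scale $n^{-n/2}$ that matters here.

We draw $m$ independent uniform patterns and consider all their separable dichotomies. In section 2 we show that if $\log m=o(n)$, then with high probability each of them has $i_{\max}$ at most

$$\Big((1+o(1))\,\frac{n}{4e}\Big)^n.\tag{2}$$

In section 3 we show that if $m\ge n^C$, then with high probability one of them has $i_{\min}$ at least (2). Thus, in this range of $m$, randomness of the patterns improves the bipolar bound of Sundgot and Gulliksen by a factor $e^{n+o(n)}$ and no more.

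Section 4 gives consequences for integer weights and for non-separable sets. The number $K(V)$ is finite by [Block and Levin, 1970]. Bounds in terms of angles or condition numbers appear in [Sundgot and Gulliksen], [Amaldi and Hauser, 2005] and [Czerwiński et al., 2026]. We show that for $m\ge n^C$ it is hyperexponential with high probability, even when the labels are random too.

The lower bounds rest on the Basis Theorem, proved in section 5: polynomially many random 0/1 vectors contain a basis of $\mathbb Z^N$. By [Nguyen and Wood, 2022], slightly more than $N$ such vectors usually *generate* $\mathbb Z^N$. A generating set need not contain a basis, however, and a typical $N$ of the vectors have determinant $N^{N/2-o(N)}$ in absolute value. We have not found the Basis Theorem, or a hyperexponential lower bound for polynomially many random Boolean patterns, in earlier work.

Our proof gives $C=2040$, which we have not tried to reduce. It does not give an efficient way to find the hard dichotomy.

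| SYMBOL | DESCRIPTION |
|---|---|
| $uv$ | inner product. Vectors multiply matrices from either side. |
| $\lVert x\rVert,\ \lVert x\rVert_1,\ \lVert x\rVert_\infty$ | Euclidean, sum and maximum norm. |
| $e_j$ | the $j$th unit vector. |
| $\mathbb T$ | the circle $\mathbb R/\mathbb Z$, with total measure 1. |
| $\langle\theta\rangle$ | largest distance from a coordinate of $\theta$ to the nearest integer. |
| $L_N$ | the number $(N/(4e))^{N/2}\exp(-N^{2/3})$. |
| random | uniform, and independent unless otherwise stated. |
| w.h.p. | with probability tending to 1 as the dimension grows. |

## 2 Upper bound of $i_{\max}$

For a separable dichotomy, let $W$ be the least value of $\|w\|_\infty$ among the real solutions $(w,\Theta)$ of

$$\ell(p)(pw-\Theta)\ge1\qquad\text{for all its patterns }p.\tag{3}$$

Complementing one coordinate in all the patterns does not change $W$. A separable dichotomy extends to a separable dichotomy of any larger set of patterns, since its hyperplane can be moved slightly to avoid them all. Such an extension decreases neither $W$ nor $i_{\max}$.

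The first lemma is the standard argument of [Novikoff, 1962].

**LEMMA 2.** *For a separable dichotomy, every integer separating vector has norm at least $W/2$, and*

$$\frac{W^2}{4n}\le i_{\min}\le i_{\max}\le n^3W^2+n.$$

*Proof.* Write $x=(w,-\Theta)$ in the binary case and $x=(w/2,\ wE/2-\Theta)$ in the bipolar case. Then (3) says that $vx\ge1$ for all $v\in V$. An integer separating vector satisfies this, so its norm is at least $W/2$. Each step of a chain increases the squared norm by at most $n$, which gives the lower bound.

If $vx\ge1$ for all $v\in V$, and a chain reaches $x'$ in $i$ steps, then $i\le x'x\le\sqrt{ni}\,\|x\|$. Hence $i_{\max}\le n\|x\|^2$. If both labels occur, take a solution of (3) with $\|w\|_\infty=W$. Its threshold lies between two values of $pw$, so $\|x\|\le nW$ in either encoding. If only one label occurs, take $x=\pm e_n$. □

**LEMMA 3.** *If $M$ is a random $N\times N$ sign matrix and $r$ is a positive integer, then*

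$$\mathbb E(\det M)^{2r}\le\Big(N!\binom{N+2r}{N}\Big)^r.$$

*Proof.* Let $\Pi$ be an orthogonal projection of rank $j$, let $x$ be a random sign vector, and let $\gamma$ be a standard Gaussian vector. Put $c=1\cdot3\cdots(2r-1)$. For fixed $b$, comparison of even moments gives $\mathbb E(bx)^{2r}\le\mathbb E(b\gamma)^{2r}=c\|b\|^{2r}$. Therefore

$$\mathbb E\|\Pi x\|^{2r}=c^{-1}\mathbb E(\gamma\Pi x)^{2r}\le\mathbb E\|\Pi\gamma\|^{2r}=j(j+2)\cdots(j+2r-2)\le(j+2r)^r.$$

Now $|\det M|$ is the product of the distances from each row to the span of the preceding rows. If those rows are dependent, the product is already zero. Successive conditioning therefore gives the bound $\prod_{j=1}^N(j+2r)^r$. □

**THEOREM 4.** *Let $\log m=o(n)$. Then w.h.p. every separable dichotomy of $m$ random patterns satisfies*

$$i_{\max}\le\Big((1+o(1))\,\frac n{4e}\Big)^n.$$

*Proof.* By extension we may assume $m\ge n^2$. A random pattern avoids any given proper affine subspace with probability at least $1/2$, so w.h.p. the patterns affinely span $\mathbb R^N$. Every nonempty polyhedron (3) then has a vertex, determined by $n$ independent equations with integer coefficients. By Cramer's rule, $W\le n\Delta$. Here $\Delta$ is the largest absolute determinant obtained by taking $N$ of the vectors $(p,1)$ and deleting one of the first $N$ columns.

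There are at most $Nm^N$ such determinants. Passing to the bipolar encoding and multiplying the rows by random signs shows that each is distributed, in absolute value, as $2^{1-N}|\det M|$.

Take $r=\lceil\sqrt{N\ln m}\,\rceil=o(N)$. By Lemma 3 and Markov's inequality,

$$\Delta^2\le4^{1-N}e^{2r}N!\binom{N+2r}{N}=\Big(\frac N{4e}\Big)^Ne^{o(N)}$$

except with probability $Nm^Ne^{-2r^2}\le Nm^{-N}$. Apply Lemma 2. □

## 3 Lower bound of $i_{\min}$

The proof of Theorem 4 replaced the denominator in Cramer's rule by 1. The next theorem shows that a denominator of 1 does occur, together with a numerator of full size. We prove it in section 5. From now on $C=2040$.

**THEOREM 5 (Basis Theorem).** *Let $N$ be sufficiently large and $m\ge N^C$. Fix any rule $\sigma$ that assigns a vector in $\{-1,1\}^N$ to each $N\times N$ 0/1 matrix. Draw $m$ random vectors from $\{0,1\}^N$ and give them random labels. With probability at least $1-2/N$, some $N$ of the vectors are the rows of a matrix $B$ such that*

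1. *$\det B=\pm1$,*
2. *some entry of $B^{-1}$ has absolute value at least $L_N$,*
3. *the labels of the rows are $\sigma(B)$.*

As in [Sundgot and Gulliksen] and [Alon and Vu, 1997], a suitable choice of signs turns a large inverse into a hard dichotomy.

**LEMMA 6.** *Draw $m\ge n^C$ random patterns with random labels. Then w.h.p. some $n$ of them, with their labels, form a separable dichotomy with $W\ge L_N$.*

*Proof.* Condition on the first pattern $b_0$ and its label $\ell_0$. By complementing coordinates we may assume $b_0=0$. The other $m-1\ge N^C$ patterns are still random.

We define the rule $\sigma$ on invertible matrices $B$, and arbitrarily elsewhere. Let $(\lambda_1,\dots,\lambda_N)$ be a row of $B^{-1}$, say row $j$, that contains an entry of greatest absolute value. Put $\lambda_0=-\lambda_1-\dots-\lambda_N$. Change the sign of all the $\lambda_i$ if necessary, so that $\ell_0\lambda_0\ge0$. Choose $\sigma(B)$ with $\sigma_i(B)\lambda_i\ge0$ for $1\le i\le N$.

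Let $B$, with rows $b_1,\dots,b_N$, be given by Theorem 5. The patterns $b_0,\dots,b_N$ are affinely independent, so their dichotomy is separable. We have $\sum\lambda_i=0$ and $\sum\lambda_ib_i=\pm e_j$. Every solution of (3) therefore satisfies

$$|w_j|\ge\sum_{i=0}^N\lambda_i(b_iw-\Theta)\ge\sum_{i=0}^N|\lambda_i|\ge L_N.\qquad\square$$

**THEOREM 7.** *Let $m\ge n^C$. Then w.h.p. a set of $m$ random patterns has a separable dichotomy with*

$$i_{\min}\ge\frac{L_N^2}{4n}=\Big((1+o(1))\,\frac n{4e}\Big)^n.$$

*Proof.* Attach auxiliary random labels, take the dichotomy of Lemma 6, and extend it to a separable dichotomy of all the patterns. Then $W\ge L_N$, and Lemma 2 applies. □

## 4 Integer weights and non-separable sets

Sundgot and Gulliksen used their construction to refute a conjecture in [Minsky and Papert, 1969], according to which weights of exponential size always suffice. That bound fails on almost every set of $n^C$ patterns.

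**COROLLARY 8.** *Let $m\ge n^C$. Then w.h.p. a set of $m$ random patterns has a separable dichotomy for which every integer weight vector that realizes it, with any threshold, has a component of absolute value at least $L_N/2$.*

*Proof.* Take the dichotomy of Theorem 7. Suppose an integer vector $w$ realizes it in either encoding. Then the values of $pw$ on the positive class exceed those on the negative class by at least 1. So $2w$ satisfies (3) with a suitable threshold. □

The next result needs no choice of labels, but it does choose the order of the updates.

**COROLLARY 9.** *Let $V$ be formed as in (1) from $m\ge n^C$ random patterns with random labels. Then w.h.p.*

$$K(V)\ge\frac{L_N}2=\Big((1+o(1))\,\frac n{4e}\Big)^{n/2}.$$

*Proof.* Run the algorithm on the $n$ vectors given by Lemma 6 until they are separated. The run is a $V$-chain, and its last vector has norm at least $L_N/2$ by Lemma 2. □

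## 5 Basis Theorem

We describe a family of matrices in which the condition $\det B=\pm1$ follows from one linear equation in $O(\log N)$ of the rows. A weighted second moment argument then finds a member of the family in the sample. The main difficulty is to treat two members that share these few rows.

Throughout, $N$ is sufficiently large, and

$$\tau=\lceil16\log_2N\rceil,\qquad Q=2^\tau,\qquad k=124\tau,\qquad h=N-k+1.$$

Thus $N^{16}\le Q<2N^{16}$ and $h=N-O(\log N)$.

Producing large integers from a small 0/1 matrix by a recurrence is a familiar device; see for instance [Shah, 2020]. We need a version that tolerates the loss of any $\tau$ terms.

**LEMMA 10.** *There are a vector $g\in\mathbb Z^k$ and a $k\times(k-1)$ 0/1 matrix $G$ with the following properties.*

*(a) $g_1=1$, $\|g\|_\infty\le Q$, and the entries of $g$ come in pairs $\gamma,-\gamma$.*

*(b) $gG=0$, and the rows of $G$ generate $\mathbb Z^{k-1}$.*

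*(c) If $T\subset\{1,\dots,k\}$, $|T|\le\tau$ and $\langle\xi\rangle\ge1/Q$, then*

$$\phi_T(\xi):=\prod_{j\notin T}|\cos\pi g_j\xi|\le Q^{-5}.$$

*Proof.* Begin $g$ with the blocks $(2^l,-2^l,2^l,-2^l)$ for $l=0,\dots,\tau-1$. Continue with $60\tau$ pairs $(\gamma,-\gamma)$, where each $\gamma$ is random in $\{0,\dots,Q-1\}$. Then (a) holds.

Each $g_j$ with $j\ge2$ is the negative of a sum, possibly empty, of entries in distinct earlier positions. Give $G$ a column with ones in those positions and in position $j$. Then $gG=0$. Without its first row, $G$ is triangular with unit diagonal. This proves (b).

For $\langle\xi\rangle\ge1/Q$, summing a geometric series gives

$$\mathbb E\cos^2\pi\gamma\xi\le\frac12+\frac1{2Q|\sin\pi\xi|}\le\frac34.$$

Fix $59\tau$ of the random pairs. The product of their factors $\cos^2\pi\gamma\xi$ has mean at most $(3/4)^{59\tau}\le Q^{-24}$, so it exceeds $Q^{-6}$ with probability at most $Q^{-18}$. There are at most $(60e)^\tau\le Q^8$ choices of the pairs, and at most $Q^8$ multiples of $Q^{-8}$ in $[1/Q,1-1/Q]$. Hence for some $g$, all these products are at most $Q^{-6}$ at all these points.

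The products have derivatives bounded by $60\tau\pi Q\le Q^2$, so they are at most $2Q^{-6}$ on the whole interval. Any $T$ in (c) leaves $59\tau$ of the random pairs untouched, and (c) follows. □

Fix such $g$ and $G$. For an $(h-1)\times h$ 0/1 matrix $A$, let $u=u(A)$ be its vector of signed maximal minors, so that

$$\det\begin{bmatrix}A\\y\end{bmatrix}=yu\quad\text{for all }y,\qquad Au=0.$$

Put $D=D(A)=\|u\|_\infty$. By Hadamard's inequality, $D\le N^{h/2}$. Call $A$ *good* if the entries of $u$ have greatest common divisor 1 and $D\ge L_N$.

We use two published results.

- A random $(h-1)\times h$ 0/1 matrix maps $\mathbb Z^h$ onto $\mathbb Z^{h-1}$ with probability tending to $\prod_{j\ge2}\zeta(j)^{-1}=0.43\ldots$ [Nguyen and Wood, 2022].
- A random $h\times h$ sign matrix $M$ satisfies $|\det M|\ge\sqrt{h!}\,\exp(-29\sqrt{h\ln h})$ w.h.p. [Tao and Vu, 2006].

Surjectivity is equivalent to the condition on the greatest common divisor. For random $A$, the number $|u_1|$ is distributed as $2^{1-h}|\det M|$. To see this, make the first row and column of $M$ positive by sign changes, and subtract the first row from the others. Since $h=N-O(\log N)$, we get $|u_1|\ge L_N$ w.h.p. Thus

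$$\Pr(A\text{ is good})\ge1/3.\tag{4}$$

For a $k\times h$ 0/1 matrix $R$, define the $N\times N$ matrix

$$B(A,R)=\begin{bmatrix}A&0\\R&G\end{bmatrix}.$$

**LEMMA 11.** *If $A$ is good and $gRu=1$, then $B(A,R)$ has properties 1 and 2 of Theorem 5.*

*Proof.* Combining the last $k$ rows with coefficients $g$ gives $(gR,0)$. Since $gRu=1$, this vector and the first $h-1$ rows generate $\mathbb Z^h\times\{0\}$. By Lemma 10(b), the rows of $B$ then generate $\mathbb Z^N$, so $\det B=\pm1$.

The columns of $G$ span the hyperplane orthogonal to $g$, and $g(e_1-Ru)=0$. Hence $Ru+Gz=e_1$ for some $z$. Then $B$ maps $(u,z)$ to a coordinate vector, so $(u,z)$ is a column of $B^{-1}$. □

Now let $A$ and $R$ be random. For good $A$ put $q(A)=\Pr(gRu=1\mid A)$, which is positive by Lemma 13 below. Define

$$F(A,R)=\frac1{\Pr(A\text{ is good})\,q(A)}\quad\text{if $A$ is good and }gRu=1,$$

and $F=0$ otherwise. Then $\mathbb EF=1$.

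Together $A$ and $R$ have $N$ rows. For a set $S$ of row positions, obtain $(A',R')$ from $(A,R)$ by keeping the rows in $S$ and drawing the others afresh. Put

$$c(S)=\mathbb E\,F(A,R)F(A',R').$$

**LEMMA 12.** *For every $S$ we have $c(S)\le Q^{3|S|}$.*

*Proof of Theorem 5 assuming Lemma 12.* Consider an ordered list of $N$ labelled vectors. Their first $h$ coordinates form a pair $(A,R)$. Each vector has $k$ further bits, namely its last $k-1$ coordinates and its label.

Give the list weight $2^{kN}F(A,R)$ if its matrix is $B(A,R)$ and its labels are $\sigma(B(A,R))$. Otherwise give it weight 0. By Lemma 11, a list of positive weight has all three required properties.

Given $(A,R)$, these conditions prescribe all $kN$ further bits, so a random list has mean weight 1. Two random lists that share exactly the positions in $S$ involve $2N-|S|$ vectors. The mean product of their weights is therefore at most

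$$2^{2kN}\,2^{-k(2N-|S|)}\,c(S)\le Q^{127|S|}.$$

Take $N$ disjoint groups of $m'=\lfloor m/N\rfloor$ sample vectors. Our value of $C$ ensures $m'\ge N^2Q^{127}$. Let $X$ be the average weight of the lists whose $j$th vector comes from group $j$, for every $j$. Then $\mathbb EX=1$. The proportion of pairs of lists that share exactly the positions in $S$ is at most $(m')^{-|S|}$, so

$$\mathbb EX^2\le\sum_S\big(Q^{127}/m'\big)^{|S|}\le(1+N^{-2})^N\le1+2/N.$$

Chebyshev's inequality gives $\Pr(X=0)\le2/N$. □

We prove Lemma 12 by Fourier inversion, controlling the large Fourier coefficients through short integer combinations of rows. A related method is used for a different problem in [Kuperberg, Lovett and Peled, 2017]. We start with two observations.

First, for good $A$ and $\xi\in\mathbb T$,

$$\langle\xi u\rangle<1/h\quad\Longrightarrow\quad\langle\xi\rangle\le\langle\xi u\rangle/D.\tag{5}$$

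Indeed, represent $\xi$ by a real number and write $\xi u=z+\delta$, with $z$ integral and $\|\delta\|_\infty=\langle\xi u\rangle$. The integer vector $Az=-A\delta$ has entries of absolute value less than 1, so it vanishes. Since $A$ has rank $h-1$ and the entries of $u$ are coprime, $z=ju$ for an integer $j$. Then $(\xi-j)u=\delta$, which gives (5). Consequently, for a measurable set $Y\subset\mathbb T$,

$$\langle(\xi_1-\xi_2)u\rangle<1/h\ \text{ for all }\xi_1,\xi_2\in Y\quad\Longrightarrow\quad Y\text{ has measure at most }1/D.\tag{6}$$

Second, cut $\mathbb T$ into half-open arcs of length $2/Q$, one of which is $[-1/Q,1/Q)$. This cuts $\mathbb T^h$ into *boxes*, and we call the box containing 0 *central*. For $|T|\le\tau$ put $\Phi_T(\theta)=\prod_{i=1}^h\phi_T(\theta_i)$. By Lemma 10(c), the suprema of $\Phi_T$ on the non-central boxes sum to at most $(1+Q^{-4})^h-1\le Q^{-3}$. So if a point $\theta$, with any distribution, falls in each box with probability at most $\beta$, then

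$$\mathbb E\big[\Phi_T(\theta);\ \theta\text{ not in the central box}\big]\le Q^{-3}\beta,\qquad\mathbb E\,\Phi_T(\theta)\le2\beta.\tag{7}$$

Conditionally on the rows of $R$ in $T$, the characteristic function of $gR$ has modulus $\Phi_T$. Without conditioning it equals $\Phi:=\Phi_\emptyset$, because the entries of $g$ come in opposite pairs.

**LEMMA 13.** *Fix a good $A$. Then $q(A)\ge1/(Q^2D)$. Conditionally on any values of at most $\tau$ given rows of $R$, the probability that $gRu=1$ is at most $2/D$.*

*Proof.* For random $\xi\in\mathbb T$, (6) shows that $\xi u$ falls in each box with probability at most $1/D$. By Fourier inversion and (7), the conditional probability is at most $\int_{\mathbb T}\Phi_T(\xi u)\,d\xi\le2/D$.

For the lower bound, inversion gives

$$q(A)=\int_{\mathbb T}\cos(2\pi\xi)\,\Phi(\xi u)\,d\xi.$$

When $\xi u$ lies in the central box, (5) gives $\cos2\pi\xi\ge1/2$, so the integrand is nonnegative. This region includes the arc $\langle\xi\rangle\le4/(Q^2D)$. On that arc each of the $kh$ factors of $\Phi$ is at least $\cos(4\pi/Q)\ge1-80/Q^2$, so $\Phi\ge1/2$. The central box thus contributes at least $2/(Q^2D)$. By (7), the other boxes contribute at most $1/(Q^3D)$ in absolute value. □

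By (4) and Lemma 13,

$$F(A,R)\le3Q^2D(A).\tag{8}$$

Next we show that the equations $gRu(A)=1$ and $gRu(A')=1$ are not too strongly correlated when $A$ and $A'$ share few rows.

Let $M$ be a 0/1 matrix with $h$ columns, and let $I$ be a set of columns. We say that $i\in I$ is *isolated in $I$* if some integer vector $t$ satisfies

$$\|t\|_1\le N^{13},\qquad(tM)_i=1,\qquad(tM)_j=0\ \text{ for }j\in I\setminus\{i\}.$$

Call $M$ *rich* if there is a set $I$ of at least $h-\tau$ columns, each of which is isolated in $I$.

Short integer combinations that give unit vectors are also found by pigeonhole arguments in [Aggarwal and Regev, 2016], for discrete Gaussian matrices. Here we allow $\tau$ exceptional columns, which makes the failure probability hyperexponentially small.

**LEMMA 14.** *If $3h/2\le r\le2h$, then a random $r\times h$ 0/1 matrix is rich with probability at least $1-N^{-h}$.*

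*Proof.* Fix $I$ and $i\in I$, and condition on the columns in $I\setminus\{i\}$. We first show that $i$ fails to be isolated in $I$ with probability at most $2^{-h/5}$.

Put $H=(2h)^4$. Let $U\subset\mathbb R^r$ be spanned by the integer vectors $t$ with $\|t\|_\infty\le H$ that are orthogonal to the columns in $I\setminus\{i\}$.

Any $r_0=\lceil5h/4\rceil$ coordinates support a nonzero vector of this kind. This is Siegel's pigeonhole argument: the $(H+1)^{r_0}$ vectors in $\{0,\dots,H\}^{r_0}$ have at most $(r_0H+1)^h<(H+1)^{5h/4}$ different lists of inner products with those columns. On the other hand, $U$ projects injectively onto some $\rho=\dim U$ coordinates, and the remaining coordinates support no nonzero vector of $U$. Hence $r-\rho<5h/4$, so $\rho>h/4$.

Let $\Lambda=U\cap\mathbb Z^r$ and $\mu=r^2H\le(2h)^6$. Choose $\rho$ independent vectors among those that define $U$. Together with the integer points of their parallelepiped, they generate $\Lambda$. So $\Lambda$ is generated by

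$$\Lambda_0=\{t\in\Lambda:\|t\|_1\le\mu\}.$$

Let $a$ be column $i$. Since $\Lambda$ is a direct summand of $\mathbb Z^r$, its reduction modulo any prime has dimension $\rho$. The annihilator of this reduction projects injectively onto some $r-\rho$ coordinates, so it contains at most $2^{r-\rho}$ vectors with entries 0 and 1 (compare [Odlyzko, 1988]). Thus, except with probability $\mu2^{-\rho}\le2^{-h/5}$, no prime up to $\mu$ divides all the numbers $ta$ with $t\in\Lambda_0$. These numbers lie in $[-\mu,\mu]$, so their greatest common divisor is then 1.

In that case write 1 as a sum of as few of these numbers as possible, allowing repetitions. Order the terms by taking a positive term when the partial sum is at most 0, and a negative term otherwise. Such a term is always available, because the total is 1 and no term is zero. The partial sums lie in $(-\mu,\mu]$, and by minimality they are distinct. So there are at most $2\mu$ terms. Adding the corresponding vectors gives $t\in\Lambda$ with $ta=1$ and $\|t\|_1\le2\mu^2\le N^{13}$. This proves the claim about one column.

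Now start with all the columns, and repeatedly delete a column that is not isolated in the current set. If the matrix is not rich, this lasts at least $\tau$ steps. Fix a possible sequence $i_1,\dots,i_\tau$ of deleted columns. Reveal all the other columns first, and then reveal $i_\tau,\dots,i_1$ in that order. Whether $i_l$ is isolated at step $l$ depends only on that column and those revealed before it. So the sequence is valid with probability at most $2^{-h\tau/5}$. Summing over the sequences bounds the failure probability by

$$(h2^{-h/5})^\tau\le Q^{-h/6}\le N^{-h}.\qquad\square$$

**LEMMA 15.** *Let $A$ and $A'$ be good, with vectors $u,u'$ and numbers $D,D'$. Suppose some rich matrix $M$ is made of rows of $A$ and $A'$. Then for random $R$,*

$$\Pr(gRu=gRu'=1)\le\frac{2Q^\tau}{DD'}.$$

*Proof.* By Fourier inversion the probability is at most $\iint\Phi(\xi u+\xi'u')\,d\xi\,d\xi'$. The pairs $(\xi,\xi')$ for which $\xi u+\xi'u'$ lies in a given box are contained in a translate of

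$$\Omega=\{(\xi,\xi')\in\mathbb T^2:\langle\xi u+\xi'u'\rangle<2/Q\}.$$

By (7), it suffices to show that $\Omega$ has measure at most $Q^\tau/(DD')$.

For fixed $\xi$, any two admissible values of $\xi'$ satisfy $\langle(\xi_1'-\xi_2')u'\rangle<4/Q<1/h$. By (6), each such section of $\Omega$ has measure at most $1/D'$. It remains to show that the projection $Y$ of $\Omega$ on the first coordinate has measure at most $Q^\tau/D$.

Let $(\xi,\xi')\in\Omega$. Then $A(\xi u)=0$ and $A'(\xi u)=A'(\xi u+\xi'u')$. Hence

$$\langle M(\xi u)\rangle\le2h/Q\qquad\text{for all }\xi\in Y.$$

Let $I$ witness that $M$ is rich. Cut $\mathbb T$ into $Q$ equal arcs, and divide $Y$ into at most $Q^\tau$ classes according to which arc contains $\xi u_j$, for each $j\notin I$. Take $\xi_1,\xi_2$ in the same class and put $\psi=(\xi_1-\xi_2)u$. Then $\langle M\psi\rangle\le4h/Q$, and $\langle\psi_j\rangle\le1/Q$ for $j\notin I$.

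For $i\in I$, let $t$ isolate $i$. In $\mathbb T$ we have

$$\psi_i=t(M\psi)-\sum_{j\notin I}(tM)_j\psi_j.$$

Since $|(tM)_j|\le\|t\|_1\le N^{13}$, this gives $\langle\psi_i\rangle\le5hN^{13}/Q<1/h$. Thus $\langle\psi\rangle<1/h$, and by (6) each class has measure at most $1/D$. □

*Proof of Lemma 12.* Let $F_S$ be the conditional expectation of $F$ given the rows in $S$. Then $c(S)=\mathbb EF_S^2$. It follows that $c(\emptyset)=1$, that $c(S)$ is nondecreasing in $S$, and that $c(S)\le\max F_S$. For nonempty $S$ there are three cases.

(a) *$S$ contains at most $\tau$ rows of $R$.* Add all the rows of $A$ to $S$. By (8) and Lemma 13, the resulting conditional expectation is at most $3Q^2D\cdot2/D$. So $c(S)\le6Q^2\le Q^{3|S|}$.

(b) *$S$ contains more than $h/4$ rows of $A$.* Then

$$c(S)\le\max F\le3Q^2N^{h/2}\le Q^{3+|S|}\le Q^{3|S|}.$$

(c) *$S$ contains more than $\tau$ rows of $R$, and $s\le h/4$ rows of $A$.* Add all the rows of $R$ to $S$, so that $R'=R$. By (8),

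$$c(S)\le9Q^4\,\mathbb E\Big[DD'\,\Pr(gRu=gRu'=1\mid A,A');\ A\text{ and }A'\text{ good}\Big].$$

The rows of $A$ and the fresh rows of $A'$ form a random matrix $M$ with $2(h-1)-s$ rows, a number between $3h/2$ and $2h$. When $M$ is rich, the quantity under the expectation is at most $2Q^\tau$, by Lemma 15. Otherwise it is at most $2D'\le2N^h$, by Lemma 13, and this happens with probability at most $N^{-h}$, by Lemma 14. Hence

$$c(S)\le9Q^4(2Q^\tau+2)\le Q^{\tau+5}\le Q^{3|S|}.\qquad\square$$

This completes the proof of Theorem 5, and with it the results of sections 3 and 4.

**COROLLARY 16.** *At least $2^{N^2-O(N\log N)}$ of the $N\times N$ 0/1 matrices have determinant $\pm1$ and an inverse with an entry of absolute value at least $L_N$.*

*Proof.* Let $f$ be the proportion of such matrices. Theorem 5 with $m=N^C$ and a union bound give $m^Nf\ge1-2/N$. □

*Remark.* We do not determine the least possible exponent $C$. If a random 0/1 determinant equals $\pm1$ with probability about $N^{-N/2}$, then the expected number of bases in the sample becomes large near $m=N^{3/2}$. This suggests that every $C>3/2$ might do, but it is only a heuristic.

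## References

[Aggarwal and Regev, 2016] Aggarwal, D. and Regev, O. (2016), *A note on discrete Gaussian combinations of lattice vectors*, Chicago J. Theoret. Comput. Sci.

[Alon and Vu, 1997] Alon, N. and Vu, V.H. (1997), *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, vol 79, p.133-160.

[Amaldi and Hauser, 2005] Amaldi, E. and Hauser, R. (2005), *Boundedness theorems for the relaxation method*, Math. Oper. Res., vol 30, p.939-955.

[Block and Levin, 1970] Block, H.D. and Levin, S.A. (1970), *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc., vol 26, p.229-235.

[Blum and Dunagan, 2002] Blum, A. and Dunagan, J. (2002), *Smoothed analysis of the perceptron algorithm for linear programming*, Proc. 13th ACM-SIAM Symposium on Discrete Algorithms, p.905-914.

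[Czerwiński et al., 2026] Czerwiński, W., Dadush, D., Ergen, E., Ghosh, A., Lasota, S. and Orlikowski, Ł. (2026), *Greedy vector balancing*, arXiv:2606.17991.

[Håstad, 1994] Håstad, J. (1994), *On the size of weights for threshold gates*, SIAM J. Discrete Math., vol 7, p.484-492.

[Kuperberg, Lovett and Peled, 2017] Kuperberg, G., Lovett, S. and Peled, R. (2017), *Probabilistic existence of regular combinatorial structures*, Geom. Funct. Anal., vol 27, p.919-972.

[Minsky and Papert, 1969] Minsky, M. and Papert, S. (1969), *Perceptrons*, MIT Press, Cambridge MA.

[Nguyen and Wood, 2022] Nguyen, H.H. and Wood, M.M. (2022), *Random integral matrices: universality of surjectivity and the cokernel*, Invent. Math., vol 228, p.1-76.

[Novikoff, 1962] Novikoff, A.B.J. (1962), *On convergence proofs on perceptrons*, Proc. Symposium on the Mathematical Theory of Automata, vol 12, p.615-622.

[Odlyzko, 1988] Odlyzko, A.M. (1988), *On subspaces spanned by random selections of ±1 vectors*, J. Combin. Theory Ser. A, vol 47, p.124-133.

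[Rudelson and Vershynin, 2008] Rudelson, M. and Vershynin, R. (2008), *The Littlewood-Offord problem and invertibility of random matrices*, Adv. Math., vol 218, p.600-633.

[Sah, Sahasrabudhe and Sawhney, 2025] Sah, A., Sahasrabudhe, J. and Sawhney, M. (2025), *On the Spielman-Teng conjecture*, Geom. Funct. Anal., vol 35.

[Shah, 2020] Shah, R. (2020), *Determinants of binary matrices achieve every integral value up to $\Omega(2^n/n)$*, arXiv:2006.04701.

[Sundgot and Gulliksen] Sundgot, R. and Gulliksen, T., *The Perceptron Algorithm*, Department of Mathematics, University of Oslo.

[Tao and Vu, 2006] Tao, T. and Vu, V. (2006), *On random ±1 matrices: singularity and determinant*, Random Structures Algorithms, vol 28, p.1-23.
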